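\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{A Janson-type inequality in terms of the matching number, for locally tree-like hypergraphs}
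\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\II$ be a $p$-random set of vertices of a $k$-uniform hypergraph on $n$ vertices, and let $\nu(\II)$ be the largest number of disjoint edges inside $\II$. Suppose that $k$ is fixed, $p\to0$, the maximum degree is at most $cp^{1-k}$ for a constant $c$, and codegrees and common links are small. We prove that
\[ \PP[\II\text{ contains no edge}]\le\exp\big(-\EE[\nu(\II)]+o(np)\big). \]
Up to the error term, this contains Janson's bounds on the same probability. If $(k-1)c\le\ee$, then equality holds and $\nu(\II)$ has the lower-tail exponents of a Poisson variable, again up to $o(np)$. For every $c$ we determine the logarithm of the left-hand side, up to $o(np)$, by a variational formula. In particular, we obtain the logarithmic asymptotics of the probability that $\cG(N,\sqrt{c/N})$ is triangle-free for all $c>0$.
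\end{abstract}

\noindent\emph{Keywords}: Janson's inequality; matching number; independent sets; lower tails; hypergraphs

\section{Introduction}\label{intro}

The aim of this article is to show that the probability that a random set of vertices of a hypergraph contains no edge is controlled by the number of disjoint edges that such a set typically contains. We do so for uniform hypergraphs with small codegrees, at densities for which a vertex of the random set lies in a bounded expected number of edges. We first set up the notation.

Throughout, $\cH=(V,\cE)$ is a $k$-uniform hypergraph with $k\ge2$ and $|V|=n$. A set $X\subseteq V$ is \emph{independent} if no edge lies inside it. We write $\nu(X)$ for the largest number of pairwise disjoint edges inside $X$. The fractional matching number $\nu^*(X)$ is the largest total weight that can be placed on the edges inside $X$, with non-negative weights summing to at most $1$ at each vertex. A \emph{link} of a vertex $v$ is a set $e\setminus\{v\}$ with $v\in e\in\cE$, and $\cL(v)$ is the family of links of $v$. Let $\Delta_j$ be the largest number of edges containing a given set of $j$ vertices, and put $\Gamma=\max_{u\ne v}|\cL(u)\cap\cL(v)|$. We abbreviate $X\cup\{v\}$ and $X\setminus\{v\}$ to $X+v$ and $X-v$.

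A \emph{$p$-random} subset of $V$ contains each vertex independently with probability $p$. We reserve the letter $\II$ for such a set and write
\[ \pi(p,\cH)=\PP[\II\text{ is independent}]=\PP[\nu(\II)=0]. \]
Finally, $h(x)=x\ln x-x+1$ for $x\ge0$, with $h(0)=1$.

We also recall the classical estimates. Let $\mu=|\cE|p^k$, and let $\Delta$ be the expected number of unordered pairs of distinct intersecting edges inside $\II$. The inequalities of Harris \cite{Harris} and Janson (see \cite{Janson} and \cite[Chapter 2]{JLR}) give
\begin{equation}\label{janson}
(1-p^k)^{|\cE|}\le\pi(p,\cH)\le\exp\left(-\max\left\{\mu-\Delta,\ \frac{\mu^2}{\mu+2\Delta}\right\}\right).
\end{equation}
For small $p$ these determine $\ln\pi(p,\cH)$ asymptotically when $\Delta=o(\mu)$; see also \cite{JW}. We are interested in the next range of densities, where $\mu$ and $\Delta$ may both have order $np$. The following conditions are essentially those of Jenssen, Perkins, Potukuchi and Simkin \cite{JPPS2}.

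\begin{definition}[Tree-like pairs]\label{treelike}
Let $c>0$ and $0<\delta<1$. The pair $(\cH,p)$ is \emph{$(c,\delta)$-tree-like} if
\[ p\le\delta,\qquad \Delta_1p^{k-1}\le c,\qquad \Gamma p^{k-1}\le\delta,\qquad \Delta_jp^{k-j}\le\delta\quad(2\le j\le k-1). \]
\end{definition}

If $k\ge3$ and any two edges share at most one vertex, then the first two conditions imply the others. The results are stated in Section \ref{results} and proved in Sections \ref{local} and \ref{mainproofs}.

\section{Results}\label{results}
\subsection{Bounds in terms of the matching number}

Pelekis, Ramon and Wang \cite{PRW} ask for upper bounds on $\pi(p,\cH)$. From Finner's inequality \cite{Finner} they derive the following alternative to \eqref{janson}.

\begin{theorem}[Pelekis et al.\ \cite{PRW}]\label{prw}
Every $k$-uniform hypergraph satisfies $\pi(p,\cH)\le(1-p^k)^{\nu^*(V)}$.
\end{theorem}

This bound sees only the matchings of $\cH$ itself, and its exponent is $o(np)$ as $p\to0$. Our main result uses the matchings of the random set instead.

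\begin{theorem}\label{main}
For all $k\ge2$ and $c,\varepsilon>0$ there is $\delta>0$ such that every $(c,\delta)$-tree-like pair satisfies
\[ \pi(p,\cH)\le\exp\big(-\EE[\nu(\II)]+\varepsilon np\big). \]
\end{theorem}

Deleting one edge from each intersecting pair shows that $\EE[\nu(\II)]\ge\mu-\Delta$. Tur\'an's theorem and the Cauchy--Schwarz inequality give $\EE[\nu(\II)]\ge\mu^2/(\mu+2\Delta)$. So, for tree-like pairs and up to the error term, Theorem \ref{main} contains both upper bounds in \eqref{janson}.

The idea of bounding $\pi(p,\cH)$ through $\nu(\II)$ goes back to Bollob\'as \cite{Bollobas}. Combined with Talagrand's inequality it gives an exponent of order $\EE[\nu(\II)]/k$ (see \cite[Chapter 2]{JLR}). Lower-tail estimates for $\nu(\II)$ in terms of $\mu$ and $\Delta$ appear in \cite[Section 8.4]{AS} and \cite{HS}. In Theorem \ref{main} the coefficient of $\EE[\nu(\II)]$ is $1$ for every $k$, and the next result shows that this is best possible. We use the convention $0^0=1$.

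\begin{theorem}\label{poisson}
Let $k\ge2$, $0<c\le\ee/(k-1)$ and $\varepsilon>0$. There is $\delta>0$ such that every $(c,\delta)$-tree-like pair satisfies
\[ \Big|\ln\EE\big[s^{\nu(\II)}\big]+(1-s)\EE[\nu(\II)]\Big|\le\varepsilon np\qquad\text{for all }s\in[0,1]. \]
In particular, $\big|\ln\pi(p,\cH)+\EE[\nu(\II)]\big|\le\varepsilon np$.
\end{theorem}

A Poisson variable of mean $m$ has generating function $\ee^{-(1-s)m}$. Thus the matching number behaves like a Poisson variable, even when a positive proportion of the edges inside $\II$ intersect other such edges.

\begin{corollary}\label{tail}
Fix $k\ge2$, $0<c\le\ee/(k-1)$ and $\theta\in[0,1]$. Along any sequence of $(c,\delta)$-tree-like pairs with $\delta\to0$, $np\to\infty$ and $\EE[\nu(\II)]=\Omega(np)$,
\[ \ln\PP\big[\nu(\II)\le\theta\,\EE[\nu(\II)]\big]=-(h(\theta)+o(1))\,\EE[\nu(\II)]. \]
\end{corollary}

\subsection{A variational formula}

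We prove Theorem \ref{main} by comparing both sides with a third quantity. For $q\in[0,1]^V$ let
\[ \Phi(q)=p\sum_{v\in V}h(q_v)+p^k\sum_{e\in\cE}\prod_{v\in e}q_v,\qquad\text{and}\qquad \Phi^*=\min_q\Phi(q). \]
Taking $q=0$ shows that $\Phi^*\le np$. Theorem \ref{main} is an immediate consequence of the following two results.

\begin{theorem}\label{variational}
For all $k\ge2$ and $c,\varepsilon>0$ there is $\delta>0$ such that every $(c,\delta)$-tree-like pair satisfies $|\ln\pi(p,\cH)+\Phi^*|\le\varepsilon np$.
\end{theorem}

\begin{theorem}\label{matching}
For all $k\ge2$ and $c,\varepsilon>0$ there is $\delta>0$ such that every $(c,\delta)$-tree-like pair satisfies $\EE[\nu(\II)]\le\Phi^*+\varepsilon np$.
\end{theorem}

The closest earlier work on $\pi(p,\cH)$ is that of Jenssen et al.\ \cite{JPPS1,JPPS2}. They determine its logarithmic asymptotics for $c$ below a tree uniqueness threshold, which is $\ee/(k-1)$ in our notation. Theorem \ref{variational} has no restriction on $c$. For denser random sets, where the expected degree tends to infinity, a variational formula is due to Kozma and Samotij \cite{KS}.

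For regular graphs, the values of $\Phi$ at constant critical points are the expressions that arise in the work of Karp and Sipser \cite{KarpSipser} on matchings in sparse random graphs. See \cite{BLS} for locally tree-like graphs and \cite{LR} for a cavity-method study of random hypergraphs. In Theorem \ref{matching} the hypergraph is deterministic, and only the vertices are sampled.

In view of Theorem \ref{prw} one might hope to replace $\nu$ by $\nu^*$ in Theorem \ref{main}. This is impossible for large $k$.

\begin{example}
Let $k\ge3$, let $V=\{1,\ldots,k\}^D$, let the edges be the axis-parallel lines, and let $Dp^{k-1}=k$. As $D\to\infty$ the pair is $(k,o(1))$-tree-like, and $\mu=np$. Take $q_v=1-2(\ln k)/k$. Since $h(1-x)\le x^2$, Theorem \ref{variational} gives
\[ -\ln\pi(p,\cH)\le\left(\frac{4\ln^2k+1}{k^2}+o(1)\right)np. \]
Now give each edge $e\subseteq\II$ the weight $1/\max_{v\in e}d_v$, where $d_v$ is the degree of $v$ inside $\II$. This is a fractional matching. Given $e\subseteq\II$, each $d_v-1$ with $v\in e$ is binomial with mean at most $k$. Hence the conditional mean of $\max_{v\in e}d_v$ is at most $\ln\big(k\,\ee^{1+(\ee-1)k}\big)\le3k$, and Jensen's inequality gives $\EE[\nu^*(\II)]\ge np/(3k)$.
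\end{example}

\subsection{Applications to random graphs}

The logarithmic asymptotics of the probability that $\cG(N,p)$ is triangle-free follow from \eqref{janson} when $p\ll N^{-1/2}$, and from the work of {\L}uczak \cite{Luczak} when $p\gg N^{-1/2}$. For $p=\sqrt{c/N}$, they are found for small $c$ in \cite{JPPS1,JPPS2}. Bounds on the largest number $\nu_\triangle$ of edge-disjoint triangles at this density are given in \cite{BCD,KP}. Define
\[ \varphi(c)=\inf_W\left\{\int_{[0,1]^2}h(W)+\frac c3\int_{[0,1]^3}W(x,y)W(y,z)W(x,z)\right\}, \]
where $W$ runs over the symmetric measurable functions from $[0,1]^2$ to $[0,1]$.

\begin{proposition}\label{triangles}
Fix $c>0$ and let $p=\sqrt{c/N}$. As $N\to\infty$,
\[ -\ln\PP[\cG(N,p)\text{ is triangle-free}]=(\varphi(c)+o(1))\,p\binom N2\ \ge\ (1-o(1))\,\EE[\nu_\triangle]. \]
If $c\le\ee/2$, then the last inequality is an asymptotic equality, Corollary \ref{tail} applies to $\nu_\triangle$, and $\varphi(c)=1-q-\frac23cq^3$, where $q\in(0,1)$ solves $q=\ee^{-cq^2}$.
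\end{proposition}

For instance, $\varphi(\ee/2)=1-\frac43\ee^{-1/2}\approx0.191$, whereas \eqref{janson} only places this constant between $0.089$ and $0.454$.

\section{Proofs -- local structure}\label{local}

From now on $k$ and $c$ are fixed and $(\cH,p)$ is $(c,\delta)$-tree-like. The symbol $o(1)$ refers to $\delta\to0$. Its rate may depend on parameters that have been declared fixed, but on nothing else. Since $\Delta_k\le1$, we have $\Delta_j=O(p^{j-k})$ for all $1\le j\le k$, and $\Delta_2p^{k-1}\le\delta$.

We write $\KL$ for relative entropy. On a finite set $\KL(\rho\|\rho')=\sum_b\rho'_b\,h(\rho_b/\rho'_b)$, and every term is non-negative. In particular,
\begin{equation}\label{bern}
\KL\big(\mathrm{Ber}(px)\,\|\,\mathrm{Ber}(p)\big)\ge p\,h(x),\quad\text{with equality up to $O(p^2)$ for bounded $x$.}
\end{equation}
We write $(N)_r$ for the falling factorial. For an integer $N\ge0$ the Bonferroni inequalities state that
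\begin{equation}\label{bonf}
\Big|\one[N=0]-\sum_{r<R}(-1)^r\frac{(N)_r}{r!}\Big|\le\frac{(N)_R}{R!}.
\end{equation}

\subsection{Counting links}

Let $r\ge1$ and $\ell=r(k-1)$. An \emph{$r$-star} is a sequence $(v;u_1,\ldots,u_\ell)$ of distinct vertices such that each of the $r$ consecutive blocks of $k-1$ entries of $(u_1,\ldots,u_\ell)$ is a link of $v$. For $\theta\in(0,1]$, $u\in V$, $1\le i\le\ell$ and $X\subseteq V$ put
\[ W_{u,i}(X)=p^i\,\theta^{i-\ell}\,\big|\{r\text{-stars with }u_i=u\text{ and }u_{i+1},\ldots,u_\ell\in X\}\big|. \]
This is increasing in $X$ and does not depend on whether $u\in X$.

\begin{lemma}\label{counting}
Fix $r\ge1$ and $\theta_0>0$.
\begin{enumerate}
\item[(i)] Consider the ordered $r$-tuples of distinct links of a vertex $v$ that lie inside $\II$. The expected number of pairwise disjoint tuples is at most $c^r$, and the expected number of other tuples is $o(1)$.
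\item[(ii)] There is $C_r$, depending only on $k,c,r$, with the following property. If $\theta\ge\theta_0$ and $\JJ$ is $p'$-random with $p'\le\theta p$, then $\EE\big[W_{u,i}(\JJ);\,W_{u,i}(\JJ)>C_r\big]=o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is clear. For the second, reorder the tuple so that its first two links intersect, and choose the links one by one. There are $O(\Delta_{j+1})$ links with exactly $j$ vertices in the union of the earlier ones, and each contributes a factor $p^{k-1-j}$ to the probability. The product $\Delta_{j+1}p^{k-1-j}$ is always $O(1)$. For the second link $1\le j\le k-2$, so the product is at most $\delta$.

(ii) For non-empty $J\subseteq V$ let $\mathrm{st}(J)$ count the $r$-stars with $J\subseteq\{u_1,\ldots,u_\ell\}$. Distribute $J$ among the blocks, and call the parts $J_1,\ldots,J_r$, with $J_1$ a largest one. Choose the edge containing $J_1$, then $v$, and then the other edges. This gives
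\[ O\Big(\Delta_{|J_1|}\prod_{j\ge2}\Delta_{|J_j|+1}\Big)=O\big(p^{|J|-1-\ell}\big) \]
stars. If $|J|\ge2$ we gain a factor $\delta$. Indeed, for $k\ge3$ one of the factors is $\Delta_j$ with $2\le j\le k-1$. For $k=2$ the vertex $v$ is a common neighbour of two given vertices, so the first factor may be replaced by $\Gamma$.

It follows that $\EE[W_{u,i}(\JJ)]\le p^\ell\,\mathrm{st}(\{u\})\le C_r-1$ for a suitable $C_r$. The pairs of stars whose sets $\{u_{i+1},\ldots,u_\ell\}$ share exactly $j\ge1$ vertices contribute at most
\[ p^{2i}\theta_0^{-2\ell}\cdot O(p^{-\ell})\cdot O(\delta p^{j-\ell})\cdot p^{2(\ell-i)-j}=o(1) \]
to the variance. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Neighbourhoods}

Let $\cN_d(v,X)$ consist of the edges inside $X+v$ that contain a vertex at distance less than $d$ from $v$, where distances are measured along edges inside $X+v$. We compare it with the following branching process $T_d(v)$. The root has label $v$. For each $S\in\cL(u)$, independently with probability $p^{k-1}$, a particle with label $u$ in a generation less than $d$ is joined by an edge to $k-1$ new particles labelled by the elements of $S$. The expected number of particles is bounded in terms of $k,c,d$.

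\begin{lemma}\label{branching}
Fix $d$. There is a coupling under which, with probability $1-o(1)$, the labelling is an isomorphism from $T_d(v)$ onto $\cN_d(v,\II)$. In particular, $\cN_d(v,\II)$ has no cycles with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Fix $K$. Call an outcome $T$ of the process \emph{good} if it has at most $K$ particles, their labels are distinct, and its label set contains no edges of $\cH$ besides those of $T$.

Generate the process one trial at a time. Suppose that the current tree is good, with label set $U$, and that the particle $u$ is being processed. Unless the size limit is exceeded, an edge $f\ni u$ can destroy goodness in only two ways. The first is $|f\cap U|\ge2$, which holds for $O(\Delta_2)$ edges $f$. The second is that $f\cap U=\{u\}$ and another edge $g\subseteq U\cup f$ has $j=|g\cap U|\le k-1$. If $j=1$, then $f-u$ is a common link of two vertices of $U$, which leaves $O(\Gamma)$ choices for $f$. If $j\ge2$, choosing $g$ and then $f$ leaves $O(\Delta_j\Delta_{k-j+1})$ choices. Each of these counts is $o(p^{1-k})$. The pair $(u,U)$ takes at most $2K$ values while the tree is good. Hence $T_d(v)$ is good with probability $1-O(1/K)-o(1)$.

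Let $T$ be good, with label set $U$, and let $U^\circ$ be the set of labels in generations less than $d$. Put $w=p^{|U|-1}\prod_{u\in U^\circ}(1-p^{k-1})^{|\cL(u)|}$. Then $\PP[T_d(v)=T]=(1+o(1))w$. By Harris's inequality,
\[ \PP[\cN_d(v,\II)=T]\ge p^{|U|-1}\prod_{f\notin T,\ f\cap U^\circ\ne\emptyset}\big(1-p^{|f\setminus U|}\big)\ge w\Big(1-\sum_{j=2}^{k-1}K^j\Delta_jp^{k-j}\Big). \]
So the two laws are at total variation distance $O(1/K)+o(1)$, and $K$ is arbitrary.
\end{proof}

\subsection{Marked links are mixed Poisson}

The next lemma is the main tool. It says that, however the vertices of $\II$ are marked, the marked links of a typical vertex look like a Poisson process once the marks of a few random vertices are known. Conditioning on random coordinates in order to remove correlations is a known device; see \cite{Montanari,CKPZ} and, for sparse random sets, \cite{KS}.

Let $A$ be a finite set with $0\notin A$, and let $\alpha=|A|+1$. A \emph{marking} is a random vector $Z\in(A\cup\{0\})^V$, defined jointly with $\II$, such that $Z_u=0$ whenever $u\notin\II$. No other assumption is made on its law. Let $P$ be a $t$-random set independent of $(\II,Z)$, and let $\cF$ be generated by $P$ and $(Z_u)_{u\in P}$. Put
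\[ z_{u,a}=\one[u\notin P]\,\frac{\PP[Z_u=a\mid\cF]}{p}\quad(a\in A),\qquad z_u=\sum_{a\in A}z_{u,a}. \]
Given $B\ge1$, call $u$ \emph{regular} if $u\notin P$ and $z_u\le B$. Let $x_{u,a}=z_{u,a}\one[u\text{ is regular}]$ and $\omega=\frac1n\sum_u\EE[z_u;z_u>B]$.

A \emph{pattern} $\cG$ is a family of multisets of $k-1$ elements of $A$. Let $N_v$ count the links of $v$ whose multiset of marks belongs to $\cG$. Let
\[ \Lambda_v=\sum_{S\in\cL(v)}\ \sum_{(a_u)_{u\in S}}\ \prod_{u\in S}p\,x_{u,a_u}, \]
where the inner sum runs over the assignments whose multiset belongs to $\cG$.

\begin{lemma}\label{pinning}
Fix $A$, $B\ge1$ and $\eta\in(0,\frac12]$. For every marking there is $t\in[0,\eta]$ such that, for every pattern,
\[ \frac1n\sum_v\EE\Big[\big|\PP[N_v=0\mid\cF]-\ee^{-\Lambda_v}\big|+\big|\EE[N_v\mid\cF]-\Lambda_v\big|\Big]\le C_0(\eta+\omega)+o(1). \]
Here $C_0$ depends only on $k$ and $c$. If $B>\ee$, then also $\omega\le2\alpha\ln\alpha/(\ln B-1)$.
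\end{lemma}

\begin{proof}
\emph{Choice of $t$.} Give the vertices independent uniform times in $[0,1]$, independent of $(\II,Z)$, and let $V_t$ be the set of vertices with time at most $t$. Let $\cF_t$ be generated by $V_t$ and the times and marks of its elements. Define $\cF_t^u$ in the same way with the vertex $u$ omitted. Then
\[ z_{u,a}(t)=\PP[Z_u=a\mid\cF_t^u]/p \]
is a martingale in $t$, and $z_u(t)=\sum_az_{u,a}(t)$ has mean at most $1$. We shall take $P=V_t$, so that $z_{u,a}=z_{u,a}(t)$ for $u\notin P$. For functions of $(P,Z)$, conditioning on $\cF_t$ is the same as conditioning on $\cF$.

Let $Z^0$ give the vertices of $\II$ independent uniform marks from $A\cup\{0\}$. Conditioning on $\II$ shows that $\KL(Z\|Z^0)\le np\ln\alpha$. The coordinates of $Z^0$ are independent and take each value in $A$ with probability $p/\alpha$. So the chain rule, applied in the order of the times, gives
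\[ \int_0^1\psi(t)\,dt\le\ln\alpha,\qquad\text{where}\quad\psi(t)=\frac1{n\alpha}\sum_{u,a}\EE\big[h(\alpha z_{u,a}(t))\big]. \]
The function $\psi$ is non-negative and non-decreasing, so $\psi(\eta)\le2\ln\alpha$. Fix a large integer $M$, to be specified later. There are $0\le t<t'\le\eta$ with $t'-t=\eta/M$ and $\psi(t')-\psi(t)\le2(\ln\alpha)/M$.

For a non-negative martingale step from $\xi$ to $\xi'$ we have
\[ \EE[h(\xi')-h(\xi)]=\EE[\xi\,h(\xi'/\xi)]\ge\EE\big[(\sqrt{\xi'}-\sqrt\xi)^2\big]. \]
Put $\zeta_u=\sum_a|z_{u,a}(t')-z_{u,a}(t)|$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{zeta}
\frac1n\sum_u\EE[\zeta_u]\le\sqrt{8(\ln\alpha)/M}.
\end{equation}
If $z_u>B>\ee$, then $y=\alpha\max_az_{u,a}$ satisfies $B<z_u\le y\le h(y)/(\ln B-1)$. This proves the bound on $\omega$.

\emph{Irregular vertices.} Let $N_v'$ count those links counted by $N_v$ whose vertices are all regular. With $r=1$ and $\theta=1$,
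\[ \sum_v(N_v-N_v')\le\frac1p\sum_u\one[Z_u\ne0,\ u\text{ is not regular}]\,W_{u,1}(\II). \]
The indicator is at most $\one[u\in\II]$, which is independent of $W_{u,1}(\II)$. The expectations of the indicators sum to at most $(\eta+\omega)np$. So Lemma \ref{counting}(ii) gives
\begin{equation}\label{irregular}
\frac1n\sum_v\EE[N_v-N_v']\le C_1(\eta+\omega)+o(1).
\end{equation}

\emph{Factorial moments.} Fix $r\ge1$ and put $\chi_{u,a}=\one[u\text{ is regular},\,Z_u=a]$. Let $D_{v,r}$ be the number of ordered $r$-tuples of pairwise disjoint links counted by $N_v'$. It is a linear combination, with coefficients in $[0,1]$, of the products $\prod_{j\le\ell}\chi_{u_j,a_j}$, over $r$-stars $(v;u_1,\ldots,u_\ell)$ and $a\in A^\ell$. Let $\Lambda_{v,r}$ be the same combination with $px_{u,a}$ in place of $\chi_{u,a}$. We claim that
\begin{equation}\label{moments}
\frac1n\sum_v\EE\Big[\big|\EE[D_{v,r}\mid\cF]-\Lambda_{v,r}\big|\Big]\le2\ell B^\ell C_r\sqrt{8(\ln\alpha)/M}+o(1).
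\end{equation}
Let $\sigma_v$ be the sign of the difference inside the absolute value; it is $\cF$-measurable. Replacing the factors one at a time, we are led to the terms
\[ \EE\Big[\sigma_v\prod_{j<i}px_{u_j,a_j}\cdot\big(\chi_{u_i,a_i}-px_{u_i,a_i}\big)\cdot\prod_{j>i}\chi_{u_j,a_j}\Big],\qquad1\le i\le\ell. \]
The integrand vanishes unless $u_i,\ldots,u_\ell\notin P$. Let $Q=V_{t'}\setminus V_t$ and $\theta=(t'-t)/(1-t)\in[\eta/M,\frac12]$. Given $\cF_t$ and $Z$, the set $Q$ is a $\theta$-random subset of $V\setminus P$. Therefore the term does not change if we multiply its integrand by
\[ (1-\theta)^{-1}\theta^{i-\ell}\,\one[u_i\notin Q\text{ and }u_{i+1},\ldots,u_\ell\in Q]. \]
After this, everything except $\one[Z_{u_i}=a_i]$ is determined by $\cF_{t'}$. Conditioning on $\cF_{t'}$ turns the middle factor into
\[ \one[u_i\text{ is regular}]\;p\,\big(z_{u_i,a_i}(t')-z_{u_i,a_i}(t)\big). \]
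Take absolute values and sum over marks and stars. With $Q'=\{w\in Q:Z_w\ne0\}$, the left-hand side of \eqref{moments} is at most
\[ \frac{2B^\ell}n\sum_{i=1}^\ell\sum_u\EE\Big[\one[z_u(t)\le B]\,\zeta_u\,W_{u,i}(Q')\Big]. \]
The contribution of the event $W_{u,i}(Q')\le C_r$ is controlled by \eqref{zeta}. For the rest, let $f(w)=w\one[w>C_r]$ and use $\zeta_u\le B+z_u(t')$. As $W_{u,i}(Q')$ is $\cF^u_{t'}$-measurable and $Q'\subseteq\II\cap Q$,
\[ \EE\big[z_u(t')f(W_{u,i}(Q'))\big]=\frac1p\,\EE\big[\one[Z_u\ne0]f(W_{u,i}(Q'))\big]\le\EE\big[f(W_{u,i}(\II\cap Q))\big]. \]
The last expectation also bounds $\EE[f(W_{u,i}(Q'))]$, and it is $o(1)$ by Lemma \ref{counting}(ii). This proves \eqref{moments}.

\emph{Conclusion.} Lemma \ref{counting}(i) gives $\EE[(N_v')_r-D_{v,r}]=o(1)$ and $\EE[(N_v')_r]\le c^r+o(1)$. We have $\Lambda_v\le B^kc$. Also $\Lambda_v^r-\Lambda_{v,r}=o(1)$, because a link of $v$ meets at most $k\Delta_2=o(p^{1-k})$ links of $v$. Choose $R\ge2$ with $(c^R+(B^kc)^R)/R!\le\eta$. Then choose $M$ so that the main terms in \eqref{moments}, summed over $r<R$, total at most $\eta$. Comparing \eqref{bonf} with the Taylor expansion of $\ee^{-\Lambda_v}$ gives the required estimate for $N_v'$, with right-hand side $3\eta+o(1)$. By \eqref{irregular} the lemma follows.
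\end{proof}

\section{Proofs -- main results}\label{mainproofs}

For a non-negative vector $q$ indexed by $V$ put
\[ \lambda_v(q)=p^{k-1}\sum_{S\in\cL(v)}\prod_{u\in S}q_u. \]
For $q\in[0,1]^V$ we have $\lambda_v(q)\le c$ and
\begin{equation}\label{phi}
\Phi(q)=p\sum_v\Big(h(q_v)+\frac1k\,q_v\lambda_v(q)\Big).
\end{equation}

\subsection{Proof of Theorem \ref{variational}}

Fix an integer $m\ge2$. Give each vertex an independent uniform \emph{round} $\tau_v\in\{1,\ldots,m\}$, and put $w_i=((i-1)/m)^{k-1}$. The average of $w_1,\ldots,w_m$ lies between $\frac1k-\frac1m$ and $\frac1k$.

\begin{proof}[Upper bound on $\pi(p,\cH)$]
Let $Y$ have the law of $\II$ conditioned to be independent, and let the rounds be independent of $Y$. Then $-\ln\pi(p,\cH)=\KL(Y\|\II)$. Given the status of all other vertices, a vertex lies in $Y$ with probability at most $p$. So we may assume that $Y\subseteq\II$.

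Apply Lemma \ref{pinning} to $Z_v=\tau_v\one[v\in Y]$, with $B=1$ and a fixed $\eta$. Here $q_u:=z_u\le1$, so $\omega=0$ and $x_{u,a}=q_u/m$. For the pattern ``all marks are less than $i$'' we have $\Lambda_v=w_i\lambda_v(q)$. Let $E_{v,i}$ be the event $N_v=0$ for this pattern, and let $\beta_{v,i}=\PP[E_{v,i}\mid\cF]$.

We use the chain rule in a random order, as in \cite{Radha}. Condition on $P$ and the rounds. Reveal $Y$ first on $P$, and then on the other vertices in order of their rounds. When a vertex $v\notin P$ with $\tau_v=i$ is reached, $\cF$ and the indicator of $E_{v,i}$ are known. By convexity we may discard all other information. Since $v\in Y$ implies $E_{v,i}$, the conditional probability that $v\in Y$ is then $pq_v\one[E_{v,i}]/\beta_{v,i}$. By \eqref{bern}, the contribution of $v$, given $\cF$ and $\tau_v=i$, is at least $p$ times
\[ \beta_{v,i}\,h(q_v/\beta_{v,i})+1-\beta_{v,i}=h(q_v)+q_v\ln(1/\beta_{v,i}). \]
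For $0\le\Lambda\le c$ we have $\ln(1/\beta)\ge\Lambda-\ee^c|\beta-\ee^{-\Lambda}|$. Average over $i$ and sum over $v\notin P$. The vertices of $P$ have $q_v=0$ and contribute $p|P|$ to \eqref{phi}. We obtain
\[ -\ln\pi(p,\cH)\ge\EE[\Phi(q)]-\big(\eta+c/m+\ee^cC_0\eta+o(1)\big)np. \]
Since $\Phi(q)\ge\Phi^*$ and $\eta,m$ are arbitrary, the bound follows.
\end{proof}

\begin{proof}[Lower bound on $\pi(p,\cH)$]
Let $q$ minimise $\Phi$, and put $r_{v,i}=q_v\exp(w_i\lambda_v(q))\le\ee^c$. Let $\JJ$ be $(\ee^cp)$-random. We build a set $Y\subseteq\JJ$ round by round. A vertex $v$ is \emph{free} if none of its links consists of vertices accepted in rounds before $\tau_v$. A free vertex of $\JJ$ is accepted into $Y$ with probability $\ee^{-c}r_{v,\tau_v}$.

We claim that
\begin{equation}\label{free}
\PP[v\text{ is free}\mid\tau_v=i]=\exp(-w_i\lambda_v(q))+o(1).
\end{equation}
Whether $v$ is free depends only on $\cN_m(v,\JJ)$ and on the rounds and coins of its vertices. The pair $(\cH,\ee^cp)$ is $(\ee^{kc}c,\ee^{kc}\delta)$-tree-like, so by Lemma \ref{branching} we may compute in its branching process. There, a particle whose round is earlier than that of its parent is affected only by its own subtree. If \eqref{free} holds there for all rounds before $i$, then a child with label $u$ is accepted before round $i$ with probability $\frac{i-1}m\ee^{-c}q_u+o(1)$. Hence the links $S\in\cL(v)$ prevent $v$ from being free independently, with probabilities $p^{k-1}\big(w_i\prod_{u\in S}q_u+o(1)\big)$. This proves \eqref{free} by induction on $i$.

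Given the rounds and the earlier part of $Y$, the vertex $v$ enters $Y$ with probability $p\,r_{v,\tau_v}\one[v\text{ is free}]$. Convexity, the chain rule, \eqref{bern} and \eqref{free} give
\[ \KL(Y\|\II)\le\frac pm\sum_{v,i}\big(h(q_v)+w_iq_v\lambda_v(q)\big)+o(np)\le\Phi^*+o(np). \]
Let $e(X)$ be the number of edges inside $X$. An edge inside $Y$ has two vertices in the same round, so $\EE[e(Y)]=O(np/m)$. By the variational formula for relative entropy,
\[ \ln\EE\big[m^{-e(\II)}\big]\ge-\KL(Y\|\II)-\EE[e(Y)]\ln m\ge-\Phi^*-O\Big(\frac{\ln m}m\Big)np-o(np). \]
Finally, obtain $\cH'$ by deleting each edge of $\cH$ independently with probability $1/m$, and let $D$ be the number of deleted edges. Harris's inequality gives $\pi(p,\cH')\le\pi(p,\cH)(1-p^k)^{-D}$. Taking expectations,
\[ \EE\big[m^{-e(\II)}\big]\le\pi(p,\cH)\exp(O(np/m)). \]
The implied constants do not depend on $m$, and $m$ is arbitrary.
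\end{proof}

\subsection{Proof of Theorem \ref{matching}}

We gradually replace each vertex by private copies, one for each of its edges. This splitting operation comes from the proof of the van den Berg--Kesten inequality \cite{BK}. Here the copies are made rarer than the original vertex, and the cost of doing so is tracked as in the interpolation method \cite{FL,BGT}. The cost is governed by the elementary inequality
\begin{equation}\label{legendre}
1-\ee^{-\Lambda}\le q\Lambda+h(q)\qquad(\Lambda\ge0,\ 0\le q\le1).
\end{equation}
Fix $A$. Combine \eqref{legendre} with Lemma \ref{pinning}, taking $\eta$ arbitrarily small and $B$ arbitrarily large. For every marking, every pattern and every $q\in[0,1]^V$ this gives
\begin{equation}\label{cox}
\sum_v\big(\PP[N_v\ge1]-q_v\EE[N_v]\big)\le\sum_vh(q_v)+o(n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{matching}]
Let $q$ minimise $\Phi$. Fix an integer $\beta\ge2$ and put $m=\beta^2$. For all pairs $u\in e\in\cE$ take independent $\mathrm{Ber}(pq_u)$ variables $\xi_{u,e}$, independent of $\II$. Given $U\subseteq V$, call an edge $e$ \emph{active} if $e\setminus U\subseteq\II$ and $\xi_{u,e}=1$ for all $u\in e\cap U$. A \emph{$U$-matching} is a set of active edges no two of which share a vertex outside $U$. Let $\Xi_U=\sum_M\beta^{|M|}$, the sum being over $U$-matchings. Then
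\begin{equation}\label{ends}
\ln\Xi_\emptyset\ge\nu(\II)\ln\beta,\qquad\EE[\ln\Xi_V]=\ln(1+\beta)\,p^k\sum_e\prod_{v\in e}q_v.
\end{equation}
We shall prove that, for every $U$,
\begin{equation}\label{step}
\sum_v\EE\big[\ln\Xi_{U-v}-\ln\Xi_{U+v}\big]\le\ln(1+\beta)\,p\sum_vh(q_v)+(3c+o(1))np.
\end{equation}
If $U$ is $y$-random, the average of the left-hand side is $-\frac d{dy}\EE[\ln\Xi_U]$. Integrating over $y\in[0,1]$ and using \eqref{ends} gives
\[ \EE[\nu(\II)]\ln\beta\le\Phi^*\ln(1+\beta)+(3c+o(1))np. \]
As $\Phi^*\le np$ and $\beta$ is arbitrary, this proves the theorem.

\emph{The effect of one vertex.} Let $\Xi^v$ be the total weight of the $U$-matchings that use no edge through $v$. It is the same for $U-v$ and $U+v$. Let $\gamma^v$ be the distribution on these matchings proportional to $\beta^{|M|}$. Call $S\in\cL(v)$ \emph{ready} if $S\setminus U\subseteq\II$ and $\xi_{u,S+v}=1$ for all $u\in S\cap U$. Let $g_S$ be the $\gamma^v$-probability that no vertex of $S\setminus U$ is covered. Below, sums and maxima run over the ready links, and an empty maximum is $0$.

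A family of links is ready with probability no larger than that of lying inside $\II$. So, by Lemma \ref{counting}(i), the number $L$ of ready links satisfies $\EE[L]\le c$ and $\EE[L^2]=O(1)$. A $(U-v)$-matching has at most one edge through $v$, and hence
\[ \EE\big[\ln(\Xi_{U-v}/\Xi^v)\big]=p\,\EE\Big[\ln\Big(1+\beta\sum_Sg_S\Big)\Big]. \]
We always have $\Xi_{U+v}\ge\Xi^v$. Keeping only the outcomes in which exactly one ready link has $\xi_{v,S+v}=1$, we get
\[ \EE\big[\ln(\Xi_{U+v}/\Xi^v)\big]\ge pq_v\,\EE\Big[\sum_S\ln(1+\beta g_S)\Big]-o(p). \]
Draw $m$ independent samples from $\gamma^v$, and let $\hat g_S$ be the proportion of them in which $S\setminus U$ is uncovered. The conditional mean of $|\hat g_S-g_S|$ is at most $1/\beta$. So replacing $g_S$ by $\hat g_S$ changes each of the two expectations on the right by at most $c$. Moreover,
\[ \ln\Big(1+\beta\sum_S\hat g_S\Big)\le\max_S\ln(1+\beta\hat g_S)+L. \]
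For $1\le j\le m$ let $\tilde N_{v,j}$ count the ready links with $\hat g_S\ge j/m$. Put $y_j=\ln(1+\beta j/m)$, so that $y_0=0$ and $y_m=\ln(1+\beta)$. Writing the maximum and the sum in terms of these counts, we find that
\begin{equation}\label{layers}
\frac1p\,\EE\big[\ln\Xi_{U-v}-\ln\Xi_{U+v}\big]\le\sum_{j=1}^m(y_j-y_{j-1})\Big(\PP[\tilde N_{v,j}\ge1]-q_v\EE[\tilde N_{v,j}]\Big)+3c+o(1).
\end{equation}

\emph{A marking that serves all vertices.} Draw $m$ independent $U$-matchings with probabilities proportional to $\beta^{|M|}$. The marks are subsets of $\{1,\ldots,m\}$, with the empty set playing the role of $0$. A vertex of $\II\setminus U$ is marked by the set of samples in which it is uncovered. A vertex $u\in\II\cap U$ receives the full set with probability $q_u$ and the empty set otherwise, independently. Let $N_{v,j}$ count the links $S$ of $v$ with $\big|\bigcap_{u\in S}Z_u\big|\ge j$. Then \eqref{cox} applies to $N_{v,j}$.

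Define $N^*_{v,j}$ in the same way, but using the samples from $\gamma^v$. With probability at least $1-cp$ no edge through $v$ is active, and then the two sets of samples may be taken to be equal. So $N_{v,j}=N^*_{v,j}$ with probability $1-o(1)$. Both counts have bounded second moments, so their means differ by $o(1)$.

Now condition on $\II\setminus U$ and on the samples from $\gamma^v$. These are independent of the marks on $U$, and of the variables $\xi_{u,e}$ with $v\in e$. Hence a family of pairwise disjoint links has the same probability of being counted by $N^*_{v,j}$ as of being counted by $\tilde N_{v,j}$. By Lemma \ref{counting}(i), the $r$-th factorial moments of these two counts differ by $o(1)$ and are at most $c^r+o(1)$. By \eqref{bonf}, their probabilities of vanishing differ by $o(1)$. Therefore \eqref{cox} holds with $\tilde N_{v,j}$ in place of $N_v$. Summing \eqref{layers} over $v$ gives \eqref{step}.
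\end{proof}

\subsection{Proof of Theorem \ref{poisson}}

Define $\Psi(q)_v=\exp(-\lambda_v(q))$. This map reverses the coordinatewise order. Its uniqueness threshold is known (compare \cite{KarpSipser,JPPS2}); we include the short argument.

\begin{lemma}\label{contraction}
If $(k-1)c<\ee$, then $\Psi$ has a unique fixed point $q^*\in[0,1]^V$. The iterates of $\Psi$ started at the all-ones vector $\mathbf 1$ converge to $q^*$ in the maximum norm, at a rate depending only on $k$ and $c$.
\end{lemma}

\begin{proof}
In the coordinates $y=-\ln q\ge0$ the map becomes $\Theta(y)_v=p^{k-1}\sum_{S\in\cL(v)}\exp(-\sum_{u\in S}y_u)$, with values in $[0,c]$. The absolute values of the partial derivatives of $\Theta(y)_u$ sum to $(k-1)\Theta(y)_u$. Put $\Theta_S=\sum_{u\in S}\Theta(y)_u$. The corresponding sum for $\Theta(\Theta(y))_v$ is at most
\[ (k-1)p^{k-1}\sum_{S\in\cL(v)}\Theta_S\,\ee^{-\Theta_S}\le(k-1)c/\ee<1. \]
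So $\Theta\circ\Theta$ is a contraction, and the lemma follows.
\end{proof}

Let $b_v(X)=\nu(X+v)-\nu(X-v)\in\{0,1\}$. We use local certificates for the value of $b_v$, modelled on the leaf removal of \cite{KarpSipser}. They are defined recursively, and do not depend on whether $v\in X$.
\begin{itemize}
\item No vertex is \emph{$0$-tight}.
\item The vertex $v$ is \emph{$r$-loose} in $X$ if every link of $v$ inside $X$ contains a vertex that is $r$-tight in $X-v$.
\item The vertex $v$ is \emph{$(r+1)$-tight} in $X$ if some link of $v$ inside $X$ consists of vertices that are $r$-loose in $X-v$.
\end{itemize}
These properties are determined by $\cN_d(v,X)$, where $d=2r+1$ for ``$r$-loose'' and $d=2r$ for ``$r$-tight''.

\begin{lemma}\label{certificate}
Suppose that $\cN_d(v,X)$ has no cycles, with $d$ as above. If $v$ is $r$-loose in $X$, then $b_v(X)=0$. If $v$ is $r$-tight in $X$, then $b_v(X)=1$.
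\end{lemma}

\begin{proof}
We use induction on $d$, and may assume that $v\notin X$. Let $S\subseteq X$ be a link of $v$ and let $u\in S$. Then $\cN_{d-1}(u,X)$ has no cycles and avoids $S-u$. So it does not change when other vertices of $S$ are deleted.

Suppose that $v$ is tight by virtue of $S$. Deleting the vertices of $S$ one by one and using the induction hypothesis gives $\nu(X\setminus S)=\nu(X)$. Adding the edge $S+v$ shows that $b_v(X)=1$.

Suppose that $v$ is loose, and take a maximum matching inside $X+v$. If it avoids $v$, we are done. Otherwise it contains an edge $S+v$, and some $u\in S$ is tight. Then $\nu(X)\ge\nu((X\setminus S)+u)=\nu(X\setminus S)+1\ge\nu(X+v)$.
\end{proof}

The point of the next lemma is that its right-hand side does not depend on $s$.

\begin{lemma}\label{tilted}
Suppose that $(k-1)c<\ee$. Let $s\in[0,1]$, and let $Y$ be a random set with $\PP[Y=X]$ proportional to $s^{\nu(X)}\PP[\II=X]$. Then, uniformly in $s$,
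\[ \sum_v\PP[b_v(Y)=0]=\sum_vq_v^*+o(n). \]
\end{lemma}

\begin{proof}
For $u\notin X$ we have
\begin{equation}\label{add}
\PP[Y=X+u]=\frac p{1-p}\,s^{b_u(X)}\,\PP[Y=X].
\end{equation}
In particular we may assume that $Y\subseteq\II$. Fix $R$ and $\eta$. Mark each vertex of $Y$ by the list of those $r\le R$ for which it is $r$-loose in $Y$ and those for which it is $r$-tight in $Y$. Give all other vertices the mark $0$. Apply Lemma \ref{pinning} with $B=2$, and put
\[ f^r_v=\PP[v\text{ is $r$-loose in }Y\mid\cF],\qquad g^r_v=\PP[v\text{ is not $r$-tight in }Y\mid\cF]. \]
For random vectors write $f\lesssim g$ if $\frac1n\sum_v\EE[(f_v-g_v)_+]=O(\eta)+o(1)$, where the implied constant depends only on $k,c,R$.

Let $E$ be one of the events ``$u$ is $r$-loose in $Y$'' and ``$u$ is not $r$-tight in $Y$''. Let $z_u(E)$ be the sum of $z_{u,a}$ over the corresponding marks. Adding $u$ to $Y$ leaves all marks on $P$ unchanged, unless $P$ contains $u$ or a vertex of $\cN_{2R+1}(u,\II)$. By Lemma \ref{branching} this exception has probability $O(\eta)+o(1)$. Hence, for every $\cF$-measurable $\sigma\in[0,1]$, identity \eqref{add} gives
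\[ \EE[\sigma z_u(E)]=\frac1p\,\EE\big[\sigma\,\one[u\in Y\setminus P]\,\one_E\big]=\EE\big[\sigma\,s^{b_u(Y)}\one_E\big]+O(\eta)+o(1). \]
We always have $s^{b_u(Y)}\le1$. By Lemmas \ref{branching} and \ref{certificate}, $s^{b_u(Y)}=1$ whenever $u$ is $r$-loose, outside an event of probability $o(1)$.

Taking for $E$ the sure event ``not $0$-tight'' and $\sigma=\one[z_u>1]$ gives $(z_u)_u\lesssim\mathbf 1$. So $\omega=O(\eta)+o(1)$. Let $\hat f^r_u$ and $\hat g^r_u$ be the sums of $x_{u,a}$ over the marks that are $r$-loose and not $r$-tight, respectively. They lie in $[0,2]$. Choosing $\sigma$ to be the appropriate indicator, we obtain
\[ f^r\lesssim\hat f^r\qquad\text{and}\qquad\hat g^r\lesssim g^r. \]

If $v\notin Y$, which has probability at least $1-p$, the status of $v$ can be read off from the marks. It is $r$-loose exactly when no link inside $Y$ consists of vertices that are not $r$-tight. It fails to be $(r+1)$-tight exactly when no link inside $Y$ consists of $r$-loose vertices. So Lemma \ref{pinning} yields
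\[ \Psi(\hat g^r)\lesssim f^r\qquad\text{and}\qquad g^{r+1}\lesssim\Psi(\hat f^r). \]
For $x,x'\in[0,2]^V$ we have $\sum_v(\Psi(x')_v-\Psi(x)_v)_+\le2^kkc\sum_u(x_u-x'_u)_+$. Thus $\Psi$ reverses $\lesssim$, and consequently $\Psi(g^r)\lesssim f^r$ and $g^{r+1}\lesssim\Psi(f^r)$. Since $g^0=\mathbf 1$, induction gives
\[ \Psi^{2R+1}(\mathbf 1)\lesssim f^R\qquad\text{and}\qquad g^R\lesssim\Psi^{2R}(\mathbf 1). \]
By Lemmas \ref{branching} and \ref{certificate}, $\EE[f^R_v]-o(1)\le\PP[b_v(Y)=0]\le\EE[g^R_v]+o(1)$. Choose first $R$ large, using Lemma \ref{contraction}, and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Regard $p$ as a variable, and let $Y$ be as in Lemma \ref{tilted}. Differentiating,
\[ \frac d{dp}\EE[\nu(\II)]=\sum_v\PP[b_v(\II)=1] \]
and
\[ \frac d{dp}\ln\EE\big[s^{\nu(\II)}\big]=-\frac{1-s}{1-p}\sum_v\PP[b_v(Y)=1,\ v\notin Y]=-(1-s)\sum_v\PP[b_v(Y)=1]+o(n). \]
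We may assume that $\varepsilon<1$. Put $c'=(1-\varepsilon/2)c$, so that $(k-1)c'<\ee$. For $0<p'\le(1-\varepsilon/2)p$ the pair $(\cH,p')$ is $(c',\delta)$-tree-like. Apply Lemma \ref{tilted} to it twice, once with the given $s$ and once with $s=1$. We see that the derivative of $\ln\EE[s^{\nu(\II)}]+(1-s)\EE[\nu(\II)]$ at $p'$ is $o(n)$. For the remaining $p'\le p$ its absolute value is at most $n+o(n)$. Integrating from $0$ to $p$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{tail}]
Write $\nu=\nu(\II)$ and $F=\EE[\nu]$. By Theorem \ref{poisson}, $\EE[s^\nu]=\exp(-(1-s)F+o(F))$ on $[0,1]$. This settles the case $\theta=0$. For $\theta>0$, Markov's inequality with $s=\theta$ gives the upper bound.

For the lower bound take $0<s<s+\gamma<\theta$, and tilt the law of $\nu$ by $s^\nu$. Under the tilted law, $y^\nu$ has mean $\exp((y-1)sF+o(F))$ for $0<y\le1/s$. So $|\nu-sF|\le\gamma F$ with tilted probability tending to $1$. It follows that
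\[ \PP[\nu\le\theta F]\ge(1-o(1))\,\EE[s^\nu]\,s^{-(s-\gamma)F}. \]
Now let $\gamma\to0$ and $s\to\theta$.
\end{proof}

\subsection{Triangles in random graphs}

\begin{proof}[Proof of Proposition \ref{triangles}]
Let the vertices of $\cH$ be the edges of $K_N$, and let its edges be the triangles. Then $n=\binom N2$, every degree equals $N-2$, $\Delta_2=1$ and $\Gamma=0$. So $(\cH,p)$ is $(c,o(1))$-tree-like.

A vector $q$ defines a step function $W$, which shows that $\Phi^*\ge(\varphi(c)-o(1))np$. Conversely, given $W$, take independent uniform points $x_1,\ldots,x_N$, set $q_{ij}=W(x_i,x_j)$ and average $\Phi(q)$. This shows that $\Phi^*\le(\varphi(c)+o(1))np$. By \eqref{janson} and Theorem \ref{variational}, $\varphi(c)>0$. All the assertions except the formula for $\varphi(c)$ now follow from Theorems \ref{variational}, \ref{matching} and \ref{poisson}.

As a function of $q_v$ alone, $\Phi$ equals $p\,(h(q_v)+q_v\lambda_v(q))$ plus a constant. Hence every minimiser is a fixed point of $\Psi$. If $c<\ee/2$, the fixed point is unique by Lemma \ref{contraction}. It is therefore the constant vector whose entry solves $q=\exp(-(N-2)p^2q^2)$. Letting $N\to\infty$ gives
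\[ \varphi(c)=h(q)+\tfrac13cq^3=1-q-\tfrac23cq^3,\qquad\text{where }q=\ee^{-cq^2}. \]
The case $c=\ee/2$ follows because $\varphi$ is continuous.
\end{proof}

\section{Remarks}

The theorems apply to other subgraphs as well. Let $F$ be a graph with $w$ vertices, $k$ edges and minimum degree at least $2$. Suppose that $F$ is strictly $2$-balanced, that is, $(j-1)/(w'-2)<(k-1)/(w-2)$ for every proper subgraph with $j\ge2$ edges and $w'$ vertices. Let $\cH$ be the hypergraph of copies of $F$ in $K_N$, and let $p=\Theta(N^{-(w-2)/(k-1)})$. Then $\Delta_1p^{k-1}=\Theta(1)$, and strict balance gives $\Delta_jp^{k-j}\to0$ for $2\le j\le k-1$. A common link of two edges of $K_N$ spans all their endpoints, so $\Gamma=O(N^{w-3})$. Thus $(\cH,p)$ is $(O(1),o(1))$-tree-like.

Some restriction on $c$ is needed in Theorem \ref{poisson}. For triangles $\EE[\nu_\triangle]\le\frac13p\binom N2$. On the other hand, the supersaturated form of Mantel's theorem, applied to the sets $\{W>\epsilon\}$, shows that $\varphi(c)\to\frac12$ as $c\to\infty$.

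Our proofs use Definition \ref{treelike} in an essential way, and $\delta$ depends on $k$. We have not been able to remove the hypothesis or the error term from Theorem \ref{main}, but we know of no hypergraph for which either is needed.

\begin{problem}
Is it true that $\pi(p,\cH)\le\exp(-\EE[\nu(\II)])$ for every hypergraph and every $p$? If not, does the inequality hold with a positive absolute constant in front of $\EE[\nu(\II)]$?
\end{problem}

\end{document}
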